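# How Much Welfare Does Representation Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel is *$m$-representative* if it mirrors the population on every intersection of up to $m$ features. De Raaij, Procaccia and Psomas determined how far the $p$-mean welfare of such a panel can be from that of the population for $m=1$ and, as the value of an optimization program, for $m=2$. We determine this worst-case error for every $m$. We characterize it exactly, give a closed form that is tight up to a factor depending only on $p$, and find the exact leading constant as $m$ grows. For harmonic welfare and utilities in $[u,1]$, the error equals $(1-u)\big(\frac{1-\sqrt u}{1+\sqrt u}\big)^m$. As $p\to-\infty$, there is a sharp threshold at $m=|p|(u^{-1/2}-1)$.

## 1 Introduction

A *citizens' assembly* deliberates on behalf of a population, and its organizers use quotas to make it resemble that population. The quotas usually concern single features, such as age or region. They could also cover intersections of up to $m$ features, a requirement known as *$m$-representation*.

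De Raaij, Procaccia and Psomas [5] measure the value of this requirement by the largest possible difference between the $p$-mean welfare of the panel and that of the population. They compute this difference for $m=1$. Their main theorem (Theorem 9) expresses it for $m=2$ as a two-variable program, which they evaluate numerically. For $m\ge3$ they give an upper bound as a nested program, which they neither solve nor prove tight, and they question whether it can be evaluated even numerically. This leaves a basic question open:

> *How much accuracy does each additional order of representation buy?*

**Our approach and results.** Let $\varepsilon_m(p,u)$ be the worst-case difference when utilities lie in $[u,1]$, and let
$$\rho=\frac{1-\sqrt u}{1+\sqrt u}.$$
Instead of optimizing over $m$ moments, we ask when a polynomial of degree $m$ fits between two explicit curves.

In Section 3, we show that this question characterizes $\varepsilon_m(p,u)$ exactly, which extends the tight bounds of [5] to all $m$. For harmonic welfare we solve it completely, obtaining $\varepsilon_m(-1,u)=(1-u)\rho^m$.

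In Section 4, we present our main result, Theorem 5. For every $p<1$, it gives a closed-form expression that matches $\varepsilon_m(p,u)$ up to a factor independent of both $m$ and $u$. Theorem 6 supplies the exact constant as $m\to\infty$.

Finally, in Section 5 we let $p\to-\infty$ and determine how fast $m$ must grow for the error to vanish.

**Related work.** Research on sortition has largely concerned fair lotteries under quotas [7] and proportionality in metric spaces [6]. Our model, the link to moments, and the device of building a population from two matching panels come from [5]. We know of no later improvement of their bounds. Ge et al. [8] use moments to approximate Nash welfare in a different setting, preference elicitation.

Our tools come from approximation theory. Extremal distributions with prescribed moments are classical [10]. The duality between moment matching and polynomial approximation is standard in statistics, where it has been applied to $\ln x$ and $x^p$ [9, 16], and the unweighted approximation rates of these functions on a fixed interval go back to Bernstein [1, 2]. Those results do not determine $\varepsilon_m$, because the outer $p$-th root makes our objective nonlinear and changes its dependence on $u$. We also use Bernstein–Szegő constructions [1, 15] and the connection between divided differences of powers and exponential random variables (see [3, 4]). The threshold in Section 5 is the one that governs Lorentz's *incomplete polynomials* [11, 13], and our proof adapts potential-theoretic arguments from that area [12].

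## 2 Preliminaries

**Panels and representation.** Each individual has a value for each of finitely many features. A *population* is a finite set of individuals, and a *panel* is a nonempty subset of it. The panel is *$m$-representative* if every assignment of values to at most $m$ features occurs with the same frequency in the panel and in the population.

**Alternatives and welfare.** An *alternative* assigns a nonnegative benefit to each feature value. An individual's utility is the sum of the benefits of their values. Utilities are at most $1$, and $u=u_{\min}$ is the smallest utility of any individual for any alternative.

Write $\mu(F)=\int F\,d\mu$. A group with utility distribution $\mu$ has welfare $M(\mu)=\mu(x^p)^{1/p}$, or $\exp\mu(\ln x)$ if $p=0$. Equivalently, $g(M(\mu))=\mu(g)$, where
$$g(x)=\int_x^1y^{p-1}\,dy .$$

**Objectives.** A panel is *$\varepsilon$-accurate* if its welfare is within $\varepsilon$ of the population's for every alternative. We let $\varepsilon_m(p,u)$ be the least $\varepsilon$ such that all $m$-representative panels are $\varepsilon$-accurate, in all instances with minimum utility $u$ and any number of features.

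By [5, Theorems 6 and 11], $\varepsilon_m(1,u)=0$, and $\varepsilon_m(p,0)=1$ for $p\le0$. We therefore assume throughout that $m\ge1$, $-\infty<p<1$ and $0\le u<1$, with $u>0$ if $p\le0$. Then $M$ is weakly continuous on the compact set of distributions on $[u,1]$.

**Moments and polynomials.** Let $\Pi_m$ be the real polynomials of degree at most $m$, and set $n=m+1$.

**Definition 1.** Distributions $\mu,\nu$ on an interval (by default $[u,1]$) are *matched* if $\mu(P)=\nu(P)$ for all $P\in\Pi_m$. For such a pair we write $\sigma=\nu-\mu$.

By the mean value theorem,
$$M(\mu)-M(\nu)=\zeta^{1-p}\,\sigma(g)\quad\text{for some $\zeta$ between $M(\nu)$ and $M(\mu)$.}\tag{1}$$

Let $E_m(F;J)=\min_{P\in\Pi_m}\max_J|F-P|$. We use three classical facts.

- **(F1)** (Alternation theorem [1].) For continuous $F\notin\Pi_m$ on a compact interval $J$, the maximum of $\sigma(F)$ over matched pairs on $J$ is $2E_m(F;J)$. It is attained by a $\sigma$ that is a multiple of the divided difference functional at $m+2$ distinct points.
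- **(F2)** (Chebyshev [1].) For $0<a<b$, $\;E_m(1/x;[a,b])=\frac{b-a}{2ab}\big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\big)^m$.
- **(F3)** (Bernstein [2].) For $0<p<1$, the limit $\beta_{2p}=\lim_{N\to\infty}N^{2p}E_N(|x|^{2p};[-1,1])$ exists in $(0,\infty)$.

## 3 Representation to Tuples of Any Size

For $t>0$, define the increasing function
$$\varphi_t(x)=t^{1-p}\big(g(t)-g(x)\big)=\int_t^x(y/t)^{p-1}\,dy .$$
It is the marginal effect of an individual with utility $x$ on a group whose welfare is $t$.

**Theorem 2.** *For every $m\ge1$,*
$$\begin{aligned}\varepsilon_m(p,u)&=\max\{M(\mu)-M(\nu):\mu,\nu\text{ matched}\}\\&=\min\{t-s:\ 0<s\le t,\ \text{some }P\in\Pi_m\text{ has }\varphi_t\le P\le\varphi_s\text{ on }[u,1]\}.\end{aligned}$$
*The minimum is attained with $s,t\in[u,1]$.*

The first equality says that the moment relaxation of [5] is tight for every $m$. In the second program, the constraints are linear in $P$, so only two variables enter nonlinearly, however large $m$ is. For $p=-1$, we can exhibit optimal solutions to both programs.

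**Theorem 3.** *For every $m\ge1$ and $u\in(0,1)$, $\;\varepsilon_m(-1,u)=(1-u)\rho^m$.*

For $m=1$ this is the bound $(1-\sqrt u)^2$ of Shisha and Mond [14] on the difference between arithmetic and harmonic means. For $m=2$ it solves the program of [5, Theorem 9] at $p=-1$. Both theorems are proved in Appendix A.1.

**Example 4.** If utilities lie in $[1/4,1]$, then $\rho=1/3$. The worst-case errors in harmonic welfare for $m=1,2,3,4$ are exactly $1/4$, $1/12$, $1/36$ and $1/108$.

## 4 Accuracy in Closed Form

We now turn to general $p$.

**Theorem 5.** *For every $p<1$ there are constants $0<c_p\le C_p$ such that, for all $m$ and $u$,*
$$c_p\,(1-u)\rho^m\Lambda\ \le\ \varepsilon_m(p,u)\ \le\ C_p\,(1-u)\rho^m\Lambda,$$
*where*
$$\Lambda=\begin{cases}m^{-2p}\,(1+m\sqrt u)^{p-1}&\text{for }0<p<1,\\[1mm]\dfrac{\ln\big(1+1/(m\sqrt u)\big)}{\ln(e/u)}&\text{for }p=0,\\[3mm](1+m\sqrt u)^{-p-1}&\text{for }p<0.\end{cases}$$

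Nash welfare ($p=0$) thus separates two regimes. For $p>0$, order $m=O(\varepsilon^{-1/(2p)})$ gives accuracy $\varepsilon$ however small $u$ is. For $p<0$, the error stays above a constant as long as $m\le1/(2\sqrt u)$.

The proof has three steps. First, we reduce the upper bound to approximating $g$ with error proportional to $1+g$, and we express the divided differences of $g$ as moments of a sum of exponential variables (Appendix A.2). Second, we interpolate $g$ at suitable nodes (Appendix A.3). Third, we show that the matched pair that is extremal for $1/x$ yields a matching lower bound for every $p$ (Appendix A.4).

For large $m$ we can identify the constant. For $u>0$, define a distribution $\omega$ on $[u,1]$ and functions $\psi_t$ by
$$d\omega=\frac{\sqrt u\,dx}{\pi x\sqrt{(1-x)(x-u)}},\qquad\psi_t(x)=1+(1-p)\,g(x/t).$$

**Theorem 6.** *Fix $p$ and $u$, and let $m\to\infty$.*

*(a) If $u>0$, there is a unique $t>0$ with $\psi_t(1)>0$ and $\omega(1/\psi_t)=1$. With $K=t^{1-p}e^{-\omega(\ln\psi_t)}$,*
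$$\varepsilon_m(p,u)\sim\frac{K\,u^{(p-1)/2}}{\Gamma(1-p)}\cdot\frac{(1-u)\rho^m}{m^{p+1}}.$$

*(b) If $u=0$ and $0<p<1$, then $\varepsilon_m(p,0)\sim2(1-p)^{(1-p)/p}\,\beta_{2p}\,(2m)^{-2p}$.*

In particular, for $u>0$, the factor gained from one more order of representation tends to $1/\rho$, whatever $p$ is. The proof is in Appendix A.5.

## 5 Approaching Egalitarian Welfare

The constants in Theorem 5 depend on $p$. Our last result, proved in Appendix A.6, describes what happens when inequality aversion grows together with $m$.

**Theorem 7.** *Fix $u\in(0,1)$, and let $p\to-\infty$ with $m/|p|\to\alpha\in(0,\infty)$. If $\alpha\ge u^{-1/2}-1$, then $\varepsilon_m(p,u)\to0$. Otherwise,*
$$\varepsilon_m(p,u)\to1-\frac{\gamma-v}{\gamma+v}\left(\frac{1+v}{1-v}\right)^{1/\gamma}>0,\qquad\text{where }\gamma=\frac1{1+\alpha},\quad v=\sqrt{\frac{\gamma^2-u}{1-u}}.$$

For utilities in $[1/4,1]$, for instance, the threshold is $m=|p|$.

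## 6 Discussion

We close with one consequence and one limitation.

**From estimates to decisions.** By [5, Theorem 4], the alternative that an $m$-representative panel ranks first is within $2\varepsilon_m(p,u)$ of optimal for the population. Each of our upper bounds is therefore also a guarantee on the panel's decision.

**What if there are few features?** As in [5], the tight instances use many features and large populations, and representation is exact. Our upper bounds hold for any number of features, but they need not be tight when that number is fixed. We leave that case, and the effect of rounded quotas, open.

## A Technical Appendices

### A.1 Proofs missing from Section 3

*Proof of Theorem 2, first equality.* The $j$-th power of a utility expands into terms that each involve at most $j$ features. Hence the utility distributions of a population and an $m$-representative panel are matched [5, Lemma 13]. This gives "$\le$".

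Conversely, let $\mu,\nu$ be matched. Take $\ell\ge m$ binary features, with benefit $u/\ell$ for value $0$ and $1/\ell$ for value $1$. Draw $x\sim\mu$, and set each feature to $1$ independently with probability $(x-u)/(1-u)$. This defines a distribution $\tilde\mu$ on $\{0,1\}^\ell$, and we define $\tilde\nu$ likewise.

Given $x$, the probability of a pattern on at most $m$ features is a polynomial in $\Pi_m$. So $\tilde\mu$ and $\tilde\nu$ have the same marginals on every $m$ features. Given $x$, the utility lies in $[u,1]$ and has mean $x$ and variance at most $1/\ell$. So the two utility distributions converge weakly to $\mu$ and $\nu$ as $\ell\to\infty$.

The pairs of distributions on $\{0,1\}^\ell$ with equal marginals on every $m$ features form a rational polytope. After an arbitrarily small perturbation within it, $\tilde\mu$ and $\tilde\nu$ are the frequencies of finite groups $\mathcal C$ and $\mathcal C'$. Let the population consist of $\mathcal C$ and $N$ copies of $\mathcal C'$. Then $\mathcal C$ is $m$-representative, and the population's welfare tends to that of $\mathcal C'$ as $N\to\infty$. A second alternative with all benefits $u/\ell$ makes the minimum utility exactly $u$. ∎

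*Proof of Theorem 2, second equality.* Suppose $\varphi_t\le P\le\varphi_s$, and let $\mu,\nu$ be matched, with welfare $a$ and $b$. Then
$$\varphi_t(a)=\mu(\varphi_t)\le\mu(P)=\nu(P)\le\nu(\varphi_s)=\varphi_s(b).$$
Put $d=a-t$. We claim that $b\ge s+d$, that is, $a-b\le t-s$. This is trivial if $s+d\le0$. Otherwise, for either sign of $d$,
$$\varphi_t(a)=\int_0^d(1+y/t)^{p-1}dy\ \ge\ \int_0^d(1+y/s)^{p-1}dy=\varphi_s(s+d),$$
and the claim follows because $\varphi_s$ is strictly increasing.

Now take a maximizing pair $(\mu^*,\nu^*)$, and set $t=M(\mu^*)$ and $s=M(\nu^*)$. By (F1) applied to $g$, we have $t>s$. Also $s>0$, since $\nu^*=\delta_0$ would force $\mu^*=\delta_0$.

Matched pairs form a convex set, and the derivative of the objective from $(\mu^*,\nu^*)$ toward $(\mu,\nu)$ is $\mu(\varphi_t)-\nu(\varphi_s)$. This quantity is therefore at most $0$ for all matched pairs. Apply Sion's minimax theorem to $\mu(\varphi_t-P)+\nu(P-\varphi_s)$, with $P\in\Pi_m$ and arbitrary distributions $\mu,\nu$. The infimum over $P$ is $-\infty$ unless $\mu,\nu$ are matched, so
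$$\inf_{P\in\Pi_m}\Big[\max_{[u,1]}(\varphi_t-P)+\max_{[u,1]}(P-\varphi_s)\Big]\le0 .$$
The bracket is unchanged by adding constants to $P$, and it tends to infinity with $\max P-\min P$. Hence the infimum is attained. Adding a suitable constant to a minimizer gives $\varphi_t\le P\le\varphi_s$. ∎

For Theorem 3, and later for Theorem 6, we move to the unit circle. Let $u>0$ and substitute
$$x=\frac{(1-\rho z)(1-\rho/z)}{(1+\rho)^2}.$$
This maps the circle $z=e^{i\theta}$ onto $[u,1]$, and maps $z=\rho$ to $0$. It identifies $\Pi_k$ with the real Laurent polynomials of degree at most $k$ that are invariant under $z\mapsto1/z$. We identify measures on the circle with their images on $[u,1]$. We have
$$\sqrt u=\frac{1-\rho}{1+\rho},\qquad1-u=\frac{4\rho}{(1+\rho)^2},\qquad\frac{\sqrt u}x=\frac{1-\rho^2}{|1-\rho z|^2}\quad(|z|=1).$$
So $\sqrt u/x$ is the Poisson kernel at $\rho$, and $d\omega=\frac{\sqrt u}{x}\frac{d\theta}{2\pi}$.

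**Lemma 8.** *Let $h\in\Pi_m$ have no zeros in $|z|\le1$, and suppose that $\lambda_h=|h(e^{i\theta})|^{-2}\frac{d\theta}{2\pi}$ has mass $1$. Let $r=\rho^nh(1/\rho)/h(\rho)$. Then $|r|<1$, and:*

*(a) Some $W\in\Pi_n$ satisfies $|W(x)|\le|h(z)|^2$ for $|z|=1$, and $W(0)=\frac12\rho^{-n}h(\rho)^2(1+r^2)$.*

*(b) There are distributions $\lambda_\pm$, both matched with $\lambda_h$, such that*
$$\lambda_\pm(1/x)=\lambda_h(1/x)\pm\frac{2\rho^n}{\sqrt u\,h(\rho)^2(1\mp r)}.$$

*Proof.* For (a), take $W(x)=\frac12\big(z^{-n}h(z)^2+z^nh(1/z)^2\big)$.

The function $B(z)=z^nh(1/z)/h(z)$ is analytic on the closed disk, unimodular on the circle, and zero at $0$. Hence $|r|=|B(\rho)|<1$. For $b\in(-1,1)$, consider the positive density
$$|h|^{-2}\operatorname{Re}\frac{1+bB}{1-bB}=|h|^{-2}+2\operatorname{Re}H,\qquad H=\frac{bz^n}{h^2(1-bB)}.$$
Since $H$ is analytic on the closed disk and vanishes to order $n$ at $0$, this density defines a distribution matched with $\lambda_h$. By Poisson's formula, its integral of $1/x$ is $\lambda_h(1/x)+2H(\rho)/\sqrt u$. Taking weak limit points as $b\to\pm1$ gives (b). ∎

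*Proof of Theorem 3.* Let $h=(1+\rho z)/\sqrt{1-\rho^2}$ and $c=\frac{1+u}2=\frac{1+\rho^2}{(1+\rho)^2}$. Then $|h|^{-2}=\sqrt u/(2c-x)$ is the Poisson kernel at $-\rho$, so Lemma 8 applies. Partial fractions give $\lambda_h(1/x)=1/c$. Moreover,
$$r=\frac{2\rho^n}{1+\rho^2},\qquad\frac{2\rho^n}{\sqrt u\,h(\rho)^2}=\frac rc.$$
Thus $\lambda_+$ and $\lambda_-$ have harmonic means $s=c(1-r)$ and $t=c(1+r)$. By Theorem 2, $\varepsilon_m(-1,u)\ge t-s=2cr=(1-u)\rho^m$.

For the upper bound, note that $\varphi_t(x)=t-t^2/x$. Therefore
$$\tfrac x2(\varphi_s+\varphi_t)=cx-c^2(1+r^2),\qquad\tfrac x2(\varphi_s-\varphi_t)=cr(2c-x).$$
The polynomial $W$ of Lemma 8 satisfies $\sqrt u\,|W|\le2c-x$ on $[u,1]$ and $cr\sqrt u\,W(0)=c^2(1+r^2)$. Hence
$$P=\frac{cx-c^2(1+r^2)+cr\sqrt u\,W}{x}$$
belongs to $\Pi_m$ and lies between $\varphi_t$ and $\varphi_s$. Theorem 2 gives $\varepsilon_m(-1,u)\le t-s$. ∎

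### A.2 Two lemmas for Theorem 5

In Appendices A.2–A.4, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$. We write $w=m\sqrt u$ and use three elementary facts:

- $(1-u)\rho^m\asymp\rho^n$.
- On $(0,1]$, the function $1+g(x)$ is $\asymp1$ for $p>0$, equal to $\ln(e/x)$ for $p=0$, and $\asymp x^p$ for $p<0$.
- Since $\big(\frac{2j-1}{2j+1}\big)^j$ increases for $j\ge1$, every integer $j\ge0$ satisfies
$$\rho^j\ge1/3\quad\text{whenever }j\sqrt u\le1/2.\tag{2}$$

**Lemma 9.** *(a) If some $P\in\Pi_m$ has $|g-P|\le\delta(1+g)$ on $[u,1]$, then $\varepsilon_m(p,u)\le8\delta$.*

*(b) Every matched pair satisfies $\varepsilon_m(p,u)\ge2^{p-2}\sigma(g)/(1+g(u))$.*

*Proof.* (a) We may assume $\delta\le1/2$. Take a maximizing pair and let $a=M(\mu)$. Then
$$\sigma(g)=\sigma(g-P)\le\delta\big(2+2g(a)+\sigma(g)\big),$$
so $\sigma(g)\le4\delta(1+g(a))$. Also $a^{1-p}g(a)=\int_a^1(a/y)^{1-p}dy\le1$. Now apply (1), in which $\zeta\le a\le1$.

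(b) We may assume $\sigma(g)>0$. Let $\eta=1/(2+2g(u))$, and replace $\mu,\nu$ by $\eta\mu+(1-\eta)\delta_1$ and $\eta\nu+(1-\eta)\delta_1$. These are matched. Their averages of $g$ are at most $1/2\le g(1/2)$, so both have welfare at least $1/2$. Now apply (1) and Theorem 2. ∎

**Lemma 10.** *Let $x_0,\dots,x_n>0$, with repetitions allowed. Let $S=\sum_i\xi_i/x_i$, where the $\xi_i$ are independent exponential variables of mean $1$. Then*
$$(-1)^ng[x_0,\dots,x_n]=\frac{\mathbb E[S^{-p-1}]}{\Gamma(1-p)\prod_ix_i}.$$
*If $p<0$, then $\mathbb E[S^{-p-1}]\asymp(\mathbb ES)^{-p-1}$. If $p\ge0$, then*
$$(\mathbb ES)^{-p-1}\le\mathbb E[S^{-p-1}]=\frac1{\Gamma(1+p)}\int_0^\infty\frac{\tau^p\,d\tau}{\prod_i(1+\tau/x_i)}.$$

*Proof.* We have
$$\Gamma(1-p)\,g(x)=\int_0^\infty(e^{-xy}-e^{-y})\,y^{-p-1}dy,$$
because both sides vanish at $x=1$ and have the same derivative. For distinct nodes, the density of $S$ at $y$ is
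$$\Big(\prod_ix_i\Big)\sum_i\frac{e^{-x_iy}}{\prod_{j\ne i}(x_j-x_i)}.$$
This is $(-1)^n\prod_ix_i$ times the divided difference of $x\mapsto e^{-xy}$, which proves the identity. Repeated nodes follow by dominated convergence, since $\mathbb E[(\sum_i\xi_i)^{-p-1}]<\infty$.

The variable $S/\mathbb ES$ is a convex combination of the $\xi_i$, and $y^{-p-1}$ is either convex or concave. For $p<0$, two applications of Jensen's inequality therefore place $\mathbb E[(S/\mathbb ES)^{-p-1}]$ between $1$ and $\mathbb E[\xi_0^{-p-1}]=\Gamma(-p)$. For $p\ge0$, use Jensen's inequality and the formula $\Gamma(1+p)S^{-p-1}=\int_0^\infty\tau^pe^{-\tau S}d\tau$. ∎

### A.3 Upper-bounding the error

*Proof of Theorem 5, upper bound.* By Lemma 9(a), it suffices to find $P\in\Pi_m$ with $|g-P|\lesssim\rho^n\Lambda\,(1+g)$ on $[u,1]$.

Given positive nodes $x_1,\dots,x_n$, let $P\in\Pi_m$ be the Hermite interpolant of $g$. Put $W(x)=\prod_{i=1}^n(1-x/x_i)$ and $Z=\sum_{i=1}^n1/x_i$. The interpolation remainder formula and Lemma 10, with $x_0=x$, give
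$$|g(x)-P(x)|\asymp|W(x)|\cdot\begin{cases}x^p(1+xZ)^{-p-1}&\text{for }p<0,\\[1mm]\displaystyle\int_0^\infty\frac{\tau^p\,d\tau}{(x+\tau)\prod_{i=1}^n(1+\tau/x_i)}&\text{for }p\ge0.\end{cases}\tag{3}$$

Let $R_d(x)=T_d\big(\frac{1+u-2x}{1-u}\big)\big/T_d\big(\frac{1+u}{1-u}\big)$, where $T_d$ is the Chebyshev polynomial. Then $R_d(0)=1$, and $|R_d|\le2\rho^d$ on $[u,1]$. The $i$-th zero of $R_d$ is
$$u+(1-u)\sin^2\frac{(2i-1)\pi}{4d}\ \asymp\ u+\frac{i^2}{d^2}.$$
So the reciprocals of the zeros have sum $\asymp d^2/(1+d\sqrt u)$. For $d\ge2$, the same estimate holds for the sums over odd $i$ and over even $i$ separately.

For $p\ge-1$ we take $W=R_n$. With $L=m^2/(1+w)\ge1/2$, the estimates above give
$$Z\asymp L,\qquad1+uL\asymp1+w,\qquad\prod_{i=1}^n(1+\tau/x_i)\gtrsim(1+L\tau)^2\quad(\tau\ge0).$$

*Case $0<p<1$.* Both $\tau^{p-1}(1+\tau)^{-2}$ and $\tau^p(1+\tau)^{-2}$ are integrable on $(0,\infty)$. Rescaling $\tau$ in (3), we get
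$$|g(x)-P(x)|\lesssim\rho^nL^{-p}\int_0^\infty\frac{\tau^p\,d\tau}{(Lx+\tau)(1+\tau)^2}\lesssim\frac{\rho^nL^{-p}}{1+Lx}.\tag{4}$$
This extends to $x=0$ by continuity. For $x\ge u$, the right side is $\lesssim\rho^nm^{-2p}(1+w)^{p-1}$, as required.

*Case $p=0$.* Splitting the integral in (4) at $\tau=1$ gives $|g-P|\lesssim\rho^n\ln(1+y)$, where $y=1/(Lx)$. Since $1+y\le3/x$,
$$\frac{(1+y)\ln(1+y)}y\le1+\ln(1+y)\le\ln(9/x).$$
This says that the logarithmic derivative of $\ln(1+y)/\ln(9/x)$ with respect to $x$ is nonpositive. The ratio is thus largest at $x=u$, where $1+y=1+(1+w)/w^2\le(1+1/w)^2$. Hence $|g-P|\lesssim\rho^n\Lambda\ln(e/x)$.

*Case $-1\le p<0$.* By (3), $|g-P|\lesssim\rho^nx^p(1+uZ)^{-p-1}\asymp\rho^n\Lambda\,x^p$.

*Case $p<-1$.* Here we need $W$ to decay in $x$. Let $j=\lfloor1/(2\sqrt u)\rfloor$ and $k=\lceil-2p-2\rceil$. If $n\le kj$, then $\rho^n\Lambda\ge3^{-k}$ by (2), and the trivial bound $\varepsilon_m\le1$ suffices.

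Otherwise, let $N=2j+1$, so that $1/(2\sqrt u)\le N\le2/\sqrt u$. Define a polynomial $V$ of degree $j$ by
$$V(\sin^2\phi)=\frac{\sin N\phi}{N\sin\phi}.$$
Then $V(0)=1$ and $|V(x)|\le2\sqrt{u/x}$ on $[u,1]$. Its zeros are $\sin^2(i\pi/N)$ for $1\le i\le j$, and their reciprocals have sum $\lesssim1/u$.

Take $W=R_{n-kj}V^k$. By (2), $|W(x)|\lesssim\rho^n(u/x)^{-p-1}$ on $[u,1]$. Also $Z\lesssim n/\sqrt u+1/u$, so $1+xZ\lesssim(x/u)(1+w)$. Now (3) gives $|g-P|\lesssim\rho^n(1+w)^{-p-1}x^p$. ∎

### A.4 Lower-bounding the error

*Proof of Theorem 5, lower bound.* First let $u>0$. By (F1) and (F2), there is a matched pair with $\sigma(1/x)=\frac{1-u}u\rho^m$, where $\sigma$ is a multiple of the divided difference at nodes $x_0<\dots<x_n$ in $[u,1]$. For $\tau>-u$, the same two facts on $[u+\tau,1+\tau]$ give
$$\sigma(1/x)\prod_{i=0}^n\frac{x_i}{x_i+\tau}=\sigma\Big(\frac1{x+\tau}\Big)\le\frac{1-u}{(u+\tau)(1+\tau)}\left(\frac{\sqrt{1+\tau}-\sqrt{u+\tau}}{\sqrt{1+\tau}+\sqrt{u+\tau}}\right)^m.\tag{5}$$
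Equality holds at the interior point $\tau=0$, so the logarithmic derivatives of the two sides agree there:
$$\sum_{i=0}^n\frac1{x_i}=1+\frac1u+\frac m{\sqrt u}\asymp\frac{1+w}u.$$
By Lemma 10,
$$\sigma(g)=\sigma(1/x)\,\frac{\mathbb E[S^{-p-1}]}{\Gamma(1-p)}\gtrsim u^p\rho^n(1+w)^{-p-1}.$$
Lemma 9(b) now yields
$$\varepsilon_m(p,u)\gtrsim\frac{u^p}{1+g(u)}\,\rho^n(1+w)^{-p-1}.$$
This is the desired bound if $p<0$. It is also the desired bound if $p\ge0$ and $w\ge1/4$, because then $u^p\asymp m^{-2p}(1+w)^{2p}$ and $1/(1+w)\asymp\ln(1+1/w)$.

It remains to treat $p\ge0$ and $w<1/4$, including $u=0$. Since $\rho\le1$, it suffices to show that $\varepsilon_m(p,u)\gtrsim\Lambda$. Let $u'=1/(4m^2)$, so $u<u'\le1/4$.

If $p>0$, Theorem 2 gives $\varepsilon_m(p,u)\ge\varepsilon_m(p,u')$. By (2) and the case already proved, the latter is $\gtrsim m^{-2p}$.

If $p=0$, take the pair above for $[u',1]$. By (2), it has $\sigma(1/x)\ge1/(4u')$. Translate it to the left by $d=x_0-u$, which gives a matched pair on $[u,1]$ with difference $\sigma'$. Using $\sigma(g)\ge0$, $x_0\ge u'$ and the identity in (5),
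$$\sigma'(g)=\sigma(g)+\int_{-d}^0\sigma\Big(\frac1{x+\tau}\Big)d\tau\ \ge\ \sigma(1/x)\int_{-d}^0\frac{x_0\,d\tau}{x_0+\tau}\ \ge\ \frac14\ln\frac{u'}u.$$
Finally, $\ln(u'/u)=2\ln\frac1{2w}\asymp\ln(1+1/w)$, and Lemma 9(b) completes the proof. ∎

### A.5 Proof of Theorem 6

For a matched pair, write $\lambda=(\mu+\nu)/2$.

*Proof of part (a).* The function $\psi_t(x)$ strictly decreases in $x$ and strictly increases in $t$. We have $\psi_1(1)=1$ and $\psi_t(1)<0$ for small $t$, so $\psi_{t_0}(1)=0$ for a unique $t_0\in(0,1)$. As $t\downarrow t_0$, the integral $\omega(1/\psi_t)$ tends to infinity, because $\psi_{t_0}$ vanishes linearly at $x=1$. At $t=1$ it is less than $1$. Hence the required $t$ exists and is unique. Fix it, and write $\psi=\psi_t$.

Since $\psi$ is an affine function of $g$, every distribution $\lambda$ has $\lambda(\psi)=\psi(M(\lambda))$. In particular, the distribution $\omega/\psi$ has welfare $t$. Moreover,
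$$a^{1-p}\psi(a)\le t^{1-p}\quad\text{for all }a>0,\tag{6}$$
because the left side has derivative $(1-p)a^{-p}g(a/t)$ and so peaks at $a=t$.

*Step 1: Replacing $g$ by $1/x$.* Let $A_k=u^{(p+1)/2}k^{-p-1}/\Gamma(1-p)$. On the unit circle, the coefficient of $z^{\pm k}$ in $1/x$ is $\rho^k/\sqrt u$. We claim that its coefficient in $g$ is asymptotic to $A_k\rho^k/\sqrt u$ as $k\to\infty$.

For $p=0$ the coefficient is exactly $\rho^k/k$. For $p\ne0$, write $(1-y)^p=\sum_jb_jy^j$, where $b_j\sim j^{-p-1}/\Gamma(-p)$. By dominated convergence, the coefficient of $z^k$ in $x^p$ is
$$(1+\rho)^{-2p}\rho^k\sum_{j\ge0}b_{k+j}b_j\rho^{2j}\ \sim\ (1+\rho)^{-2p}(1-\rho^2)^p\rho^kb_k=u^{p/2}\rho^kb_k.$$
The claim follows from $g=(1-x^p)/p$.

For each $i$, the ratio $A_{m+i}/A_m$ tends to $1$ and is at most $(1+i)^{|p+1|}$. So the coefficients of $g-A_m/x$ with $|k|>m$ have absolute sum $o(A_m\rho^m)$. Uniformly over matched pairs, therefore,
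$$\sigma(g)=A_m\big(\sigma(1/x)+o(\rho^m)\big).$$
Also $\sigma(1/x)=O(\rho^m)$ by (F1) and (F2), and $|\zeta-M(\lambda)|\le\varepsilon_m\to0$ in (1). It thus suffices to prove that
$$\max_{\text{matched pairs}}M(\lambda)^{1-p}\sigma(1/x)\sim K\,\frac{1-u}u\,\rho^m.\tag{7}$$

*Step 2: Choosing $h$.* Fix $\eta>0$, and let $e^{\pm\eta}$ denote any factor in $[e^{-\eta},e^\eta]$. By the Weierstrass and Fejér–Riesz theorems, there is a real polynomial $h$, with no zeros in $|z|\le1$, such that $|h|^2=e^{\pm\eta}x\psi(x)/\sqrt u$ on the circle. Since $\omega(1/\psi)=1$, we can also require that $\lambda_h$ has mass $1$. Then $\lambda_h=e^{\pm\eta}\omega/\psi$, so $M(\lambda_h)\to t$ as $\eta\to0$.

Poisson's formula gives $\ln h(\rho)^2=\omega(\ln|h|^2)$ and $\omega(\ln x)=2\ln(1-\rho)$. Hence
$$t^{1-p}\frac{4\rho^n}{\sqrt u\,h(\rho)^2}=e^{\pm\eta}K\frac{4\rho^n}{(1-\rho)^2}=e^{\pm\eta}K\,\frac{1-u}u\,\rho^m.\tag{8}$$

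*Step 3: Proving (7).* Let $m\ge\deg h$, and take $W$ from Lemma 8(a). Since $(W-W(0))/x\in\Pi_m$,
$$W(0)\,\sigma(1/x)=\sigma(W/x)\le2\lambda(|h|^2/x)\le2e^\eta\psi(M(\lambda))/\sqrt u.$$
By (6), the left side of (7) is then at most $e^\eta$ times the quantity in (8).

Conversely, the pair $(\lambda_-,\lambda_+)$ from Lemma 8(b) has $\sigma(1/x)\sim4\rho^n/(\sqrt u\,h(\rho)^2)$. Both distributions converge weakly to $\lambda_h$ as $m\to\infty$, because they share its first $m$ moments. So the left side of (7) is at least $(M(\lambda_h)/t)^{1-p}-o(1)$ times the quantity in (8). Letting $\eta\to0$ proves (7). ∎

*Proof of part (b).* Let $e_m=E_m(g;[0,1])$. Substituting $x=y^2$ and using (F3), we get $e_m\sim\beta_{2p}(2m)^{-2p}/p$.

Fix $k$. Let $P_1\in\Pi_{m-k}$ be a best approximation to $g$. By (4), some $P_2\in\Pi_{m-k}$ has $x|g-P_2|=O(m^{-2p-2})$ on $[0,1]$. Put $Q=(1-x)^k$ and $P=QP_1+(1-Q)P_2\in\Pi_m$. Since $0\le1-Q\le kx$, we have $|g-P|\le e_m(Q+o(1))$ uniformly. Every matched pair therefore satisfies
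$$\sigma(g)\le2e_m\big(\lambda((1-x)^k)+o(1)\big).\tag{9}$$

Take one matched pair for each $m$, and pass to a subsequence on which $\lambda$ converges weakly to some $\lambda_\infty$. Then $\mu$ and $\nu$ also converge to $\lambda_\infty$, because their moments do. Let $a=\lambda_\infty(\{0\})$. Since $k$ is arbitrary, (9) gives $\limsup\sigma(g)/(2e_m)\le a$. Also $M(\lambda_\infty)^p\le1-a$. By (1),
$$\limsup\frac{M(\mu)-M(\nu)}{2e_m}\le a(1-a)^{(1-p)/p}\le p(1-p)^{(1-p)/p}.$$
Applied to maximizing pairs, this proves the upper bound.

For the lower bound, use (F1) to choose pairs with $\sigma(g)=2e_m$. Then $a=1$ for every subsequential limit, so $\mu,\nu\to\delta_0$. The matched distributions $p\mu+(1-p)\delta_1$ and $p\nu+(1-p)\delta_1$ both have welfare tending to $(1-p)^{1/p}$. By (1), their welfare difference is asymptotic to $2e_m\,p(1-p)^{(1-p)/p}$. ∎

### A.6 Proof of Theorem 7

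Let $q=-p$, $\gamma=1/(1+\alpha)$ and $I=[\gamma^2,1]$. The function $v(x)=\sqrt{(\gamma^2-x)/(1-x)}$ maps $\hat{\mathbb C}\setminus I$ conformally onto the right half-plane, with $v(0)=\gamma$ and $v(\infty)=1$. The Green functions of $\hat{\mathbb C}\setminus I$ with poles at $0$ and $\infty$ are therefore
$$G_0=\ln\left|\frac{\gamma+v}{\gamma-v}\right|,\qquad G_\infty=\ln\left|\frac{1+v}{1-v}\right|,$$
extended continuously by $0$ on $I$. Put $D=G_0-G_\infty/\gamma$. On $(0,\gamma^2)$, the function $v$ decreases, and
$$\frac{dD}{dv}=\frac{2v^2(1-\gamma^2)}{\gamma(\gamma^2-v^2)(1-v^2)}>0.$$
Hence $0\le D\le D(u)$ on $[u,1]$. Moreover, $D(u)>0$ exactly when $u<\gamma^2$, that is, when $\alpha<u^{-1/2}-1$. The theorem thus asserts that $\varepsilon_m(p,u)\to1-e^{-D(u)}$.

*Proof of Theorem 7, upper bound.* Let $\kappa_\infty$ be the arcsine distribution on $I$, and let $d\kappa_0(y)=(\gamma/y)\,d\kappa_\infty(y)$. These are the harmonic measures at $\infty$ and at $0$. Up to additive constants, the standard potential identities [12] read
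$$\int\ln|x-y|\,d\kappa_\infty(y)=G_\infty(x),\qquad\int\ln|x-y|\,d\kappa_0(y)=G_0(x)+\ln|x|.$$
The measure $\kappa=\kappa_\infty/\gamma-\kappa_0$ is positive, because $y\ge\gamma^2$ on $I$, and it has mass $\alpha$. It satisfies
$$\ln x+\int\ln|x-y|\,d\kappa(y)=\text{const}-D(x)\quad\text{on }[u,1].\tag{10}$$

Choose points $y_1,\dots,y_{\lfloor m/2\rfloor}\in I$ whose empirical distribution tends to $\kappa/\alpha$. For $\eta>0$, let $P=\prod_j\big((x-y_j)^2+\eta^2\big)\in\Pi_m$. By equicontinuity, $\frac1q\ln P$ converges uniformly on $[u,1]$ to $\frac12\int\ln((x-y)^2+\eta^2)\,d\kappa(y)$. By Dini's theorem, this in turn converges uniformly to the integral in (10) as $\eta\downarrow0$.

So for any $\delta>0$, we can choose $\eta$ and rescale $P$ so that, for large $q$,
$$1\le x^qP(x)\le e^{q(D(u)+\delta)}\quad\text{on }[u,1].$$
Every matched pair then has $\nu(x^{-q})\le\nu(P)=\mu(P)\le e^{q(D(u)+\delta)}\mu(x^{-q})$. Hence $M(\nu)\ge e^{-D(u)-\delta}M(\mu)$, and $\varepsilon_m\le1-e^{-D(u)-\delta}$. ∎

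*Proof of Theorem 7, lower bound.* We may assume $u<\gamma^2$. Take optimal $s,t\in[u,1]$ and $P$ from Theorem 2. Since $q\varphi_t(x)=t-t^{1+q}x^{-q}$, the polynomial $Q=s-qP$ satisfies
$$s^{1+q}\le x^qQ(x)\le t^{1+q}-(t-s)x^q\quad\text{on }[u,1].\tag{11}$$
The function $\ln|Q|+q\ln|x|+qG_0-(q+m)G_\infty$ is subharmonic on $\hat{\mathbb C}\setminus I$, as its singularities at $0$ and $\infty$ are removable. By (11), its boundary values on $I$ are at most $(1+q)\ln t$. The maximum principle at $x=u$, together with the left inequality in (11), gives
$$(1+q)\ln(s/t)\le-qG_0(u)+(q+m)G_\infty(u).$$
Therefore $\limsup s/t\le e^{-D(u)}<1$.

Since $t\ge u$, the difference $t-s$ stays bounded away from $0$. Setting $x=1$ in (11) gives $t^{1+q}\ge t-s$, which forces $t\to1$. We conclude that
$$\liminf\varepsilon_m(p,u)=\liminf t\,(1-s/t)\ge1-e^{-D(u)}.\qquad∎$$
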